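\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bf Almost Envy-Freeness and Pareto Optimality\\ for Groups with Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when indivisible goods can be divided both fairly and efficiently among fixed groups of agents with additive valuations. For every number of groups, we determine the group sizes that guarantee an allocation which is envy-free up to one good (EF1) and Pareto optimal. The guarantee holds exactly when all groups are singletons, or there are two groups with at most five agents in total, or there are two groups of sizes five and one. More generally, for two groups of given sizes and any $c$, envy-freeness up to $c$ goods (EF$c$) can be guaranteed together with Pareto optimality whenever it can be guaranteed alone. The optimal $c$ for $n$ agents in two groups is therefore $\Theta(\sqrt n)$, and we show that it rises to $\Theta(n)$ under fractional Pareto optimality. With three or more groups, not all singletons, no value of $c$ suffices. We also characterize the sizes of two groups that guarantee EF1 and Pareto optimality for a mixture of goods and chores.
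\end{abstract}

\section{Introduction}

A division of resources is usually judged by two standards: nobody should have much reason for envy, and no other division should help someone while hurting nobody. When indivisible goods go to individuals with additive valuations, these standards are compatible. Caragiannis et al.~\cite{CKM} proved that some allocation is both \emph{envy-free up to one good (EF1)} and \emph{Pareto optimal (PO)}.

Often the recipients are groups, such as laboratories that receive equipment. All members of a group use its bundle, but each judges the bundle by her own valuation. Kyropoulou, Suksompong, and Voudouris~\cite{KSV} studied EF1 in this setting. For two groups of sizes $n_1\ge n_2$ with binary valuations, they showed that EF1 can be guaranteed exactly when $n_1+n_2\le5$ or $(n_1,n_2)=(5,1)$. They asked about more general valuations, about more than two groups, and about combining EF1 with Pareto optimality. Alipour and Jafari~\cite{AJ} recently extended the five-agent guarantee to monotonic valuations, leaving the case $(5,1)$ open. Their result does not address efficiency.

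Efficiency cannot be obtained simply by improving a fair allocation, even for two individuals. Suppose that they value five goods at $(2,1,1,1,1)$ and $(1,1,1,1,1)$. Giving the second and third goods to the first agent and the rest to the other is EF1. Giving the first agent only the first good is a Pareto improvement, and it is not EF1. In this paper we determine, for additive valuations and any number of fixed groups, which group sizes make the two requirements compatible.

\subsection{Our Results}

All of our allocation results concern fixed groups with additive valuations. Values are non-negative except in Section~\ref{sec:chores}.

In Section~\ref{sec:two}, we show that efficiency does not weaken the worst-case fairness guarantee for two groups. If given sizes guarantee envy-freeness up to $c$ goods (EF$c$), then they guarantee EF$c$ and PO together. The reason is that some envy-free partial allocation has the property that \emph{all} of its completions are PO. Combining this with known fairness bounds, we obtain PO allocations that are EF1 for five agents, EF2 for nine agents, and EF$c$ with the optimal $c=\Theta(\sqrt n)$ for $n$ agents. We then obtain EF1 and PO for the sizes $(5,1)$, where we must also prove the fairness guarantee itself.

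In Section~\ref{sec:many}, we show that with three or more groups, one group of size two is enough to rule out a guarantee of EF$c$ and PO for every $c$. This completes our main result, Theorem~\ref{thm:main}: EF1 and PO can be guaranteed if and only if all groups are singletons, or there are two groups whose sizes appear in the binary characterization of~\cite{KSV}.

In Section~\ref{sec:further}, we consider two variants for two groups. Under fractional Pareto optimality, the optimal $c$ lies between $n_1$ and $n_1+n_2-1$. Hence the results of Section~\ref{sec:two} cannot be obtained by maximizing a positively weighted sum of utilities. For a mixture of goods and chores, EF1 and PO can be guaranteed exactly when there are at most three agents.

\subsection{Further Related Work}

Before the five-agent theorem, Bu et al.~\cite{BLL} and G\"olz and Yaghoubizade~\cite{GY} established EF1 for two groups of two. The latter authors also combined fractional Pareto optimality with a relaxation of proportionality, which is weaker than the corresponding relaxation of envy-freeness. Manurangsi and Suksompong~\cite{MS} used discrepancy theory to bound the optimal EF$c$ guarantee without an efficiency requirement.

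For \emph{divisible} goods, Segal-Halevi and Nitzan~\cite{SN} and Bade and Segal-Halevi~\cite{BS} showed that envy-freeness and Pareto optimality are compatible for two families but not for three. Proposition~\ref{prop:three} is a discrete version of their negative result. With two families and additive valuations, exact envy-freeness survives Pareto improvements. The example above shows that this argument is unavailable for EF1.

For two individuals, efficient EF1 allocations exist for goods under category constraints~\cite{SHS} and for unconstrained mixtures of goods and chores~\cite{ACIW}. Some restriction on the valuations is necessary, since EF1 and PO can be incompatible for two individuals with submodular valuations~\cite{CN,MSu}.

\section{Preliminaries}

There is a set $G$ of $m$ goods, whose subsets are called \emph{bundles}. There are $k\ge2$ groups of sizes $n_1\ge\dots\ge n_k\ge1$, with $n$ agents in total. Agent $a_{ij}$, the $j$th member of group $i$, has a value $u_{ij}(g)\ge0$ for each good $g$, and $u_{ij}(S)=\sum_{g\in S}u_{ij}(g)$. Her valuation is \emph{binary} if every good is worth $0$ or $1$ to her. An \emph{allocation} is a partition $\mathbf B=(B_1,\dots,B_k)$ of $G$ into possibly empty bundles, and it gives $a_{ij}$ utility $u_{ij}(B_i)$. It is \emph{balanced} if any two bundle sizes differ by at most one. A \emph{fractional allocation} may split goods among groups, with utilities extended linearly.

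\begin{definition}
Let $c$ be a positive integer. An allocation $\mathbf B$ is
\begin{itemize}
\item \emph{EF$c$ for $a_{ij}$} if for each $i'$ there is a set $D\subseteq B_{i'}$ with $|D|\le c$ and $u_{ij}(B_i)\ge u_{ij}(B_{i'}\setminus D)$, and \emph{EF$c$} if this holds for all agents;
\item \emph{Pareto optimal (PO)} if no allocation \emph{dominates} it, that is, gives every agent at least as much utility and some agent more;
\item \emph{fractionally Pareto optimal (fPO)} if no fractional allocation dominates it.
\end{itemize}
A combination of properties is \emph{guaranteed} for $(n_1,\dots,n_k)$ if every instance with these sizes has an allocation that satisfies all of them.
\end{definition}

Adding a copy of an agent to her group changes none of these properties. Hence counterexamples extend to larger group sizes, and guarantees extend to smaller ones. We use the following known results.

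\begin{theorem}\label{thm:known}\leavevmode
\begin{itemize}
\item[(a)] If all groups are singletons, EF1 and PO are guaranteed \cite{CKM}, as are EF1 and fPO \cite{BKV}.
\item[(b)] EF1 is not guaranteed for $(6,1)$, $(4,2)$, or $(3,3)$, even with binary valuations \cite[Propositions 3.3 and 3.4, Corollary 3.6]{KSV}.
\item[(c)] For two groups, a balanced EF1 allocation exists if $n\le5$, and a balanced EF2 allocation exists if $n\le9$ \cite[Theorem 1.1]{AJ}.
\item[(d)] For two groups, the least $c$ for which EF$c$ is guaranteed is $\Theta(\sqrt n)$, however the agents are split \cite[Theorem 1.1]{MS}.
\end{itemize}
\end{theorem}

We also need the Borsuk--Ulam theorem. Let $Q_d$ be the union of the faces of dimension at most $d$ of the cube $[-1,1]^G$. A map $h$ is \emph{odd} if $h(-x)=-h(x)$. Since $Q_d$ is $(d-1)$-connected, the following is an instance of \cite[Proposition 5.3.2]{Mat}.

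\begin{lemma}\label{lem:BU}
If $m>d$, every continuous odd map $Q_d\to\mathbb R^d$ has a zero.
\end{lemma}

\section{Two Groups}\label{sec:two}

\subsection{Groups of Any Size}

The proofs for binary valuations in \cite{KSV} repeatedly set aside two bundles that cause no envy and continue with the remaining goods. We show that such bundles can be chosen so that efficiency no longer depends on how the remaining goods are divided. To find them, we optimize over \emph{pairs} of allocations. One may think of a pair as a fair coin toss, and the last step of the proof is the familiar observation that an efficient lottery has efficient outcomes (see, e.g., \cite{AFSV}).

\begin{lemma}\label{lem:core}
For two groups with additive valuations, there is a partition $(F_1,F_2,R)$ of $G$ such that
\begin{itemize}
\item[(i)] $u_{ij}(F_i)\ge u_{ij}(F_{3-i})$ for every agent $a_{ij}$;
\item[(ii)] for every partition $(R_1,R_2)$ of $R$, the allocation $(F_1\cup R_1,F_2\cup R_2)$ is PO.
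\end{itemize}
This remains true if values may be negative.
\end{lemma}

\begin{proof}
For allocations $\mathbf B$ and $\mathbf B'$, let
\[
w_{ij}(\mathbf B,\mathbf B')=u_{ij}(B_i)+u_{ij}(B'_i).
\]
Call the pair \emph{admissible} if $w_{ij}(\mathbf B,\mathbf B')\ge u_{ij}(G)$ for every agent. Admissible pairs exist, since we may pair any $(B_1,B_2)$ with $(B_2,B_1)$. Choose an admissible pair $(\mathbf B,\mathbf B')$ that maximizes $\sum_{i,j}w_{ij}$, and set
\[
F_1=B_1\cap B_1',\qquad F_2=B_2\cap B_2',\qquad R=G\setminus(F_1\cup F_2).
\]
Each good of $R$ goes to group $i$ in exactly one of the two allocations. Therefore
\begin{equation}\label{eq:w}
w_{ij}(\mathbf B,\mathbf B')=2u_{ij}(F_i)+u_{ij}(R).
\end{equation}
As $u_{ij}(G)=u_{ij}(F_1)+u_{ij}(F_2)+u_{ij}(R)$, admissibility gives (i).

For (ii), take any partition $(R_1,R_2)$ of $R$ and define
\[
\mathbf C=(F_1\cup R_1,F_2\cup R_2),\qquad \mathbf C'=(F_1\cup R_2,F_2\cup R_1).
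\]
By \eqref{eq:w}, we have $w_{ij}(\mathbf C,\mathbf C')=w_{ij}(\mathbf B,\mathbf B')$ for every agent. If an allocation $\mathbf D$ dominated $\mathbf C$, then $(\mathbf D,\mathbf C')$ would be admissible and would have a strictly larger sum than $(\mathbf B,\mathbf B')$. Hence $\mathbf C$ is PO.
\end{proof}

\begin{theorem}\label{thm:free}
Consider two groups with additive valuations, and let $c\ge1$. If EF$c$ is guaranteed for $(n_1,n_2)$, then EF$c$ and PO are guaranteed for $(n_1,n_2)$.
\end{theorem}

\begin{proof}
Take $(F_1,F_2,R)$ from Lemma~\ref{lem:core}, and let $(R_1,R_2)$ be an EF$c$ allocation of $R$. Each agent $a_{ij}$ has a set $D\subseteq R_{3-i}$ with $|D|\le c$ and $u_{ij}(R_i)\ge u_{ij}(R_{3-i}\setminus D)$. Adding the inequality in (i) shows that $(F_1\cup R_1,F_2\cup R_2)$ is EF$c$. It is PO by (ii).
\end{proof}

Parts (c) and (d) of Theorem~\ref{thm:known} now give the following.

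\begin{corollary}\label{cor:two}
For two groups with additive valuations, EF1 and PO are guaranteed if $n\le5$, and EF2 and PO are guaranteed if $n\le9$. In general, the least $c$ for which EF$c$ and PO are guaranteed is $\Theta(\sqrt n)$.
\end{corollary}

The argument also applies when only balanced allocations are allowed.

\begin{theorem}\label{thm:balanced}
Two groups with additive valuations and $n\le5$ have a balanced EF1 allocation that is not dominated by any balanced allocation.
\end{theorem}

\begin{proof}
In the proof of Lemma~\ref{lem:core}, maximize over admissible pairs of balanced allocations. Property (i) holds as before. By Theorem~\ref{thm:known}(c), there is a balanced EF1 allocation $(R_1,R_2)$ of $R$, and the resulting allocation $\mathbf C$ is EF1.

The integer $d=|F_1|-|F_2|$ is the average of $|B_1|-|B_2|$ and $|B'_1|-|B'_2|$, so $|d|\le1$. If $|d|=1$, then $m$ is odd, so $|R|$ is even and $|R_1|=|R_2|$. Thus, whether $d=0$ or $|d|=1$, both $\mathbf C$ and $\mathbf C'$ are balanced. If a balanced allocation $\mathbf D$ dominated $\mathbf C$, the pair $(\mathbf D,\mathbf C')$ would again contradict maximality.
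\end{proof}

\subsection{Five Agents and a Singleton}

For EF1, Corollary~\ref{cor:two} and Theorem~\ref{thm:known}(b) leave only the sizes $(5,1)$. Here a balanced EF1 allocation need not exist \cite[Proposition 4.7]{KSV}, so we work with all bundles that the singleton accepts. As in \cite{KSV}, we color each candidate by an agent who objects to it. We then use a variant of the box complex from topological graph coloring \cite{Lov,Mat} to reduce the problem to five goods at a time.

We start with the statement about five goods. \emph{Pairs} and \emph{triples} are sets of size two and three. The count in Case~3 is due to Alipour and Jafari \cite[Lemma 3.3]{AJ}, whose proof for five agents also finds a missing color on five points.

\begin{lemma}\label{lem:local}
Let $|U|=5$, and let $\cX,\cY$ be families of subsets of $U$, all of size at least two, such that
\begin{equation}\label{eq:star}
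S\in\cX\text{ or }T\in\cY\quad\text{whenever $S,T\subseteq U$ are disjoint and }|S|+|T|\ge|U|-1.
\end{equation}
Let $\cX^*,\cY^*$ be the families of their inclusion-minimal members. Color each of $\cX^*$ and $\cY^*$ with colors from $\{1,\dots,5\}$ so that $|S\cap T|\ge2$ whenever $S\in\cX^*$ and $T\in\cY^*$ have the same color. Then some color is absent from $\cX^*$ or from $\cY^*$.
\end{lemma}

\begin{proof}
Write $U=\{1,\dots,5\}$, and suppose that every color occurs in both families. Applying \eqref{eq:star} to a triple and a disjoint singleton shows that every triple lies in both $\cX$ and $\cY$. So the minimal members are pairs or triples, and every pair in a family is minimal in it. We use two facts.
\begin{itemize}
\item[(F1)] A pair outside $\cX$ intersects every pair outside $\cY$. This follows from \eqref{eq:star}.
\item[(F2)] If two distinct pairs in $\cX^*$ have the same color, their union is a triple and is the only member of $\cY^*$ of that color. Indeed, such a member exists, has size at most three, and contains both pairs.
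\end{itemize}
Up to exchanging $\cX$ and $\cY$, there are three cases.
\begin{itemize}
\item Case 1: There are triples $S\in\cX^*$ and $T\in\cY^*$. By minimality and (F1), every pair in $S$ intersects every pair in $T$, which forces $S=T$. Each of the seven pairs not contained in $S$ is disjoint from some pair in $S$, so by (F1) it belongs to both $\cX$ and $\cY$. In particular, none of them lies in a triple of $\cY^*$. By (F2) they have seven different colors in $\cX^*$, a contradiction.

\item Case 2: $\cX^*$ consists of pairs, but some pair, say $\{1,2\}$, is missing. By (F1), the pairs $\{3,4\}$, $\{3,5\}$, $\{4,5\}$ belong to $\cY^*$. Each shares its color with a pair in $\cX^*$ and must equal that pair, so all three belong to $\cX^*$. For $j=3,4,5$, the triple $\{1,2,j\}$ contains a member $S_j$ of $\cX^*$, which is $\{1,j\}$ or $\{2,j\}$. The union of any two of
\[
S_3,\ S_4,\ S_5,\ \{3,4\},\ \{3,5\},\ \{4,5\}
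\]
contains two elements of $\{3,4,5\}$, so it is not a triple of $\cY^*$. By (F2) these six pairs have different colors, a contradiction.

\item Case 3: $\cX^*$ consists of all ten pairs. Let $a$ be the number of colors used on exactly one pair of $\cX^*$. By (F2), any other color is used on at most three pairs. Thus $10\le a+3(5-a)$, and $a\le2$. On the other hand, each of the ten triples contains a member of $\cY^*$. If that member has one of the $a$ colors, the triple is one of the three that contain the unique pair of that color in $\cX^*$. Otherwise the color determines the triple, by (F2). Thus $10\le3a+(5-a)$, and $a\ge3$, a contradiction.\qedhere
\end{itemize}
\end{proof}

Call a family $\cA$ of bundles \emph{ample} if it contains at least one of any two disjoint bundles that together miss at most one good.

\begin{lemma}\label{lem:color}
If an ample family $\cA$ is colored with five colors, there are $B,B'\in\cA$, possibly equal, that have the same color and satisfy $|B\cap B'|\le1$.
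\end{lemma}

\begin{proof}
We may assume that $m\ge6$. Otherwise, add dummy goods and let both the membership and the color of a bundle depend only on its original goods. Suppose that any two bundles of the same color, equal or not, share at least two goods.

Define a simplicial complex $K$ with vertices $(B,+)$ and $(B,-)$ for $B\in\cA$. Say that $(B,+)$ and $(B',-)$ \emph{conflict} if $|B\cap B'|\ge2$, and let the simplices be the vertex sets without a conflict. Exchanging the signs gives an involution $\nu$ of $K$. Let $e_1,\dots,e_5$ be the standard basis of $\mathbb R^5$. Send $(B,\pm)$ to $\pm e_\ell$, where $\ell$ is the color of $B$, and extend affinely. No simplex contains one color with both signs, so we obtain a continuous map
\[
f:K\to\Sigma:=\{z\in\mathbb R^5:\|z\|_1=1\}\qquad\text{with }f\circ\nu=-f.
\]

A face $\Phi$ of $[-1,1]^G$ is given by a partition $(P,N,U)$ of $G$ into coordinates equal to $1$, equal to $-1$, and free. Put
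\[
\cX=\{S\subseteq U:P\cup S\in\cA\},\qquad \cY=\{T\subseteq U:N\cup T\in\cA\}.
\]
These families satisfy \eqref{eq:star} because $\cA$ is ample. Let $K_\Phi$ be the subcomplex induced by the vertices $(P\cup S,+)$ for $S\in\cX$ and $(N\cup T,-)$ for $T\in\cY$. Two such vertices of opposite signs conflict exactly when $|S\cap T|\ge2$. We have $K_{-\Phi}=\nu(K_\Phi)$, and $K_{\Phi'}\subseteq K_\Phi$ whenever $\Phi'\subseteq\Phi$. We claim the following.
\begin{itemize}
\item[(A)] If $|U|\le4$, then $K_\Phi$ is contractible or homotopy equivalent to the $5$-sphere.
\item[(B)] If $|U|=5$, then the restriction $f:K_\Phi\to\Sigma$ is null-homotopic.
\end{itemize}

If $\cX$ or $\cY$ has a member of size at most one, its vertex has no conflicts in $K_\Phi$. Then $K_\Phi$ is a cone, and both claims hold. By \eqref{eq:star}, this always happens when $|U|\le3$. So assume that $|U|\in\{4,5\}$ and that all members have size at least two.

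Let $K_\Phi^*$ be the subcomplex induced by the minimal members of $\cX$ and $\cY$. Define a vertex map $r$ by replacing each member with a minimal subset of it in the same family. Shrinking sets creates no conflicts, so $\sigma\cup r(\sigma)$ is a simplex for every simplex $\sigma$ of $K_\Phi$. The straight-line homotopy from the identity to $r$ is therefore a deformation retraction of $K_\Phi$ onto $K_\Phi^*$.

If $|U|=4$, applying \eqref{eq:star} to a pair and a disjoint singleton shows that both families contain all six pairs. The only conflicts in $K_\Phi^*$ are between the two copies of a pair. So $K_\Phi^*$ is the boundary of the six-dimensional cross-polytope, which proves (A). If $|U|=5$, Lemma~\ref{lem:local} shows that some point $e_\ell$ or $-e_\ell$ is not the image of a vertex of $K_\Phi^*$, and hence is not in $f(K_\Phi^*)$. The sphere $\Sigma$ with one point removed is contractible, which proves (B).

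We now construct a continuous map $\varphi:Q_4\to K$ with $\varphi(\Phi)\subseteq K_\Phi$ for each face $\Phi$ and $\varphi(-x)=\nu(\varphi(x))$. Since $m\ge6$, the faces of dimension at most five come in pairs $\Phi\ne-\Phi$. Treat the pairs in order of increasing dimension. If $\Phi$ is a vertex, choose any point of $K_\Phi$. If $1\le\dim\Phi\le4$, its boundary is a sphere of dimension at most three that is already mapped into $K_\Phi$, and (A) lets us extend the map over $\Phi$. In both cases, define $\varphi$ on $-\Phi$ by symmetry.

The map $f\circ\varphi:Q_4\to\Sigma$ is odd. By (B), it is null-homotopic on the boundary of each five-dimensional face. Extend it over one face in each such pair, and over the other by symmetry. The result is a continuous odd map $Q_5\to\mathbb R^5$ without a zero, contradicting Lemma~\ref{lem:BU}.
\end{proof}

\begin{theorem}\label{thm:51}
With additive valuations, EF1 and PO are guaranteed for the sizes $(5,1)$.
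\end{theorem}

\begin{proof}
By Theorem~\ref{thm:free}, it is enough to guarantee EF1. Let $\cA$ consist of the bundles $B$ for which $(G\setminus B,B)$ is EF1 for the singleton. If two disjoint bundles together miss at most one good, the one that she weakly prefers is in $\cA$. So $\cA$ is ample.

Suppose that no allocation is EF1. Color each $B\in\cA$ by an agent of the first group for whom $(G\setminus B,B)$ is not EF1. Lemma~\ref{lem:color} gives bundles $B,B'$ with $|B\cap B'|\le1$ that are colored by the same agent. Removing $B\cap B'$ eliminates her envy in neither allocation, so her valuation $u$ satisfies
\[
u(G\setminus B)<u(B\setminus B')\le u(G\setminus B')<u(B'\setminus B)\le u(G\setminus B),
\]
which is impossible.
\end{proof}

\section{Any Number of Groups}\label{sec:many}

Theorem~\ref{thm:free} does not extend to three groups. We adapt the idea behind the examples for divisible goods in \cite{BS,SN}: two members of one group with extreme tastes force other groups to hold similar bundles, even though those groups would gain from trading.

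\begin{proposition}\label{prop:three}
Let $k\ge3$ and $n_1\ge2$. For every $c\ge1$, there is an instance with additive valuations in which no EF$c$ allocation is PO. If also $n_2\ge2$, the valuations can be taken to be binary.
\end{proposition}

\begin{proof}
Take $5ck+1$ red goods and equally many blue goods. We describe a valuation by its values for a red good and a blue good. Let
\[
u_{11}=(1,0),\qquad u_{12}=(0,1),\qquad u_{21}=(2,1),\qquad u_{31}=(1,2).
\]
Further members of the first three groups copy a member of their group, and all other agents have valuation $(1,1)$.

Consider an EF$c$ allocation in which group $i$ has $x_i$ red and $y_i$ blue goods. The conditions for $a_{11}$ and $a_{12}$ give $x_i\le x_1+c$ and $y_i\le y_1+c$ for all $i$. Summing over $i$ yields $x_1,y_1>4c$. The condition for $a_{21}$ gives $2x_2+y_2\ge2x_1+y_1-2c$, so $y_2\ge y_1-4c>0$. Symmetrically, $x_3>0$. The second group can therefore give a blue good to the third in exchange for a red good. Both groups gain, so the allocation is not PO.

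If $n_2\ge2$, use instead $u_{21}=u_{31}=(1,1)$ and $u_{22}=(1,0)$. The same calculation gives $y_2\ge y_1-2c>0$ and $x_3\ge x_1-2c>0$. The exchange now benefits $a_{22}$ and hurts nobody.
\end{proof}

We can now state the full characterization.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $n_1\ge\dots\ge n_k\ge1$. With non-negative additive valuations, EF1 and PO are guaranteed for $(n_1,\dots,n_k)$ if and only if one of the following holds:
\begin{itemize}
\item $n_1=\dots=n_k=1$;
\item $k=2$ and $n_1+n_2\le5$;
\item $k=2$ and $(n_1,n_2)=(5,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
The three guarantees are Theorem~\ref{thm:known}(a), Corollary~\ref{cor:two}, and Theorem~\ref{thm:51}. For $k=2$, any other pair of sizes is coordinatewise at least $(6,1)$, $(4,2)$, or $(3,3)$, so Theorem~\ref{thm:known}(b) applies. For $k\ge3$, all other sizes are covered by Proposition~\ref{prop:three}.
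\end{proof}

\section{Fractional Efficiency and Chores}\label{sec:further}

\subsection{Fractional Pareto Optimality}

For individuals, PO can be strengthened to fPO without losing EF1. For two groups, this strengthening raises the optimal $c$ from $\Theta(\sqrt n)$ to $\Theta(n)$. The upper bound below is a standard rounding argument, similar to those in \cite{GY,SS}.

\begin{theorem}\label{thm:fpo}
For two groups with additive valuations and $n_1\ge n_2$, the least positive $c$ for which EF$c$ and fPO are guaranteed satisfies $n_1\le c\le n_1+n_2-1$. In particular, it equals $n_1$ when $n_2=1$.
\end{theorem}

\begin{proof}
For the upper bound, maximize the total utility over fractional allocations that give each agent at least half of her value for $G$. Splitting all goods equally is feasible, and an optimum is fPO. Now fix the utilities of $n-1$ agents at their values in this optimum, and maximize the utility of the last agent. This linear program over $[0,1]^G$ has $n-1$ equality constraints, so it has an optimal vertex in which the set $D$ of split goods has size at most $n-1$. Since the first optimum is fPO, the vertex has the same utility vector and is also fPO.

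Give each good to a group that holds at least half of it. The resulting allocation $\mathbf B$ is fPO, because the vertex is a convex combination of allocations in which $\mathbf B$ has positive weight. If $x_g$ is the share of $g$ held by group $i$ at the vertex, then
\[
0\le\sum_{g\in G}(2x_g-1)u_{ij}(g)\le u_{ij}(B_i)-u_{ij}(B_{3-i}\setminus D).
\]
So $\mathbf B$ is EF$(n-1)$.

For the lower bound, it suffices to consider sizes $(t,1)$ and $c<t$. Let $M=t^2+1$. For each $j\in\{1,\dots,t\}$, create a large good $h_j$ and a set $T_j$ of $t$ small goods. The singleton values each large good at $M$ and each small good at $1$. Agent $a_{1j}$ values $h_j$ at $2M$, each good in $T_j$ at $1$, and everything else at $0$.

Suppose that $\mathbf B$ is EF$c$ and fPO. If $h_j\in B_2$, then EF$c$ for $a_{1j}$ requires $B_1$ to contain some $g\in T_j$. Trading $g$ for a $1/M$ fraction of $h_j$ benefits $a_{1j}$ and changes no other utility, contradicting fPO. So $B_1$ contains all $t$ large goods. After any $c$ goods are removed, the singleton still values $B_1$ at $M$ or more, whereas $B_2$ is worth at most $t^2$ to her. This contradicts EF$c$.
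\end{proof}

Together with Theorem~\ref{thm:known}(a) and Proposition~\ref{prop:three}, this gives a second characterization.

\begin{corollary}
For any number $k\ge2$ of groups with additive valuations, EF1 and fPO are guaranteed if and only if every group is a singleton.
\end{corollary}

\subsection{Goods and Chores}\label{sec:chores}

We now let the additive values have either sign, and call the elements of $G$ \emph{items}. Following \cite{ACIW}, an allocation to two groups is EF1 for $a_{ij}$ if $u_{ij}(B_i\setminus D)\ge u_{ij}(B_{3-i}\setminus D)$ for some $D\subseteq G$ with $|D|\le1$. If all values are non-positive, negating them and exchanging the two bundles preserves both EF1 and PO. So the two-group part of Theorem~\ref{thm:main} also holds for chores. With mixed signs the threshold is lower.

The coloring argument below amounts to the known fact that non-bipartite folded cubes are not $3$-colorable \cite{Pay}. We include a short proof, applying the Borsuk--Ulam theorem to product distributions as in \cite{HMMS}.

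\begin{theorem}
For two groups with additive valuations of arbitrary sign, EF1 and PO are guaranteed if and only if $n\le3$.
\end{theorem}

\begin{proof}
Let $n=3$. Adding the bundles $F_1,F_2$ of Lemma~\ref{lem:core} to an EF1 allocation of $R$ preserves EF1, so it is enough to guarantee EF1. Add items of value zero so that $m\ge3$, and identify allocations with vertices of $[-1,1]^G$. Suppose that every vertex is colored by an agent for whom it is not EF1. If $x$ and $x'$ differ in at most one item, then $x$ and $-x'$ have different colors. Indeed, once that item is deleted they consist of the same two bundles in opposite order, so each agent is free of envy in one of them.

Let $p_\ell(y)$ be the probability of color $\ell$ for a random vertex with independent coordinates and mean $y$. Lemma~\ref{lem:BU} gives $y\in Q_2$ with $p_\ell(y)=p_\ell(-y)$ for $\ell=1,2$, and hence also for $\ell=3$. Let $\Phi$ be the smallest face containing $y$. Every vertex $x$ of $\Phi$ has positive probability, so it shares its color with $-x'$ for some vertex $x'$ of $\Phi$. Any such $x'$ differs from $x$ in at least two items. So $\Phi$ is a square and $x'$ is the corner opposite to $x$. Two corners of the same color would thus have the same opposite corner. Hence the four corners have different colors, a contradiction.

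For the converse, it suffices to consider the sizes $(3,1)$ and $(2,2)$. Take two items, and match the four allocations with the four agents. An agent values an item at $-1$ if her group receives it in her allocation, and at $1$ otherwise. In that allocation her envy is $2$, and deleting an item reduces it only to $1$. So no allocation is EF1.
\end{proof}

\section{Conclusion and Future Work}

We have determined all sizes of fixed groups for which additive valuations over goods guarantee an allocation that is EF1 and PO. With two groups, requiring Pareto optimality leaves every EF$c$ guarantee intact. With more groups, it destroys every such guarantee unless all groups are singletons.

Our proofs do not give a polynomial-time algorithm for Theorem~\ref{thm:main}, and it would be interesting to find one even for the sizes $(2,1)$. For binary valuations and $k\ge3$, Proposition~\ref{prop:three} does not cover the case where exactly one group has several members. Finally, in the variable-group model of \cite{KSV}, EF1 is attainable for two groups of any prescribed sizes. We do not know whether, for additive valuations, the allocation can also be made PO for the chosen groups.

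\end{document}
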